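# A Short Proof of Smoothness for Appointment Scheduling with Congestion

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that the expected cost of an appointment schedule is continuously differentiable when service times depend on waiting times. We assume that the service functions are Lipschitz, with a moment condition on their constants, and that each service time has a density given the other customers' service functions. The original statement omits the moment condition and the conditioning, and two examples show that it is false if either is dropped. The proof rests on the fact that an interarrival time enters the cost only once, as a translation. It needs no analysis of ties or kinks, no sample path gradient, and no piecewise differentiability.

*Subject classifications*: appointment scheduling; differentiability; stochastic programming.

## 1. Introduction

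A server who falls behind schedule often works faster. The manuscript *Appointment Scheduling and the Effects of Customer Congestion on Service* (Anonymous (n.d.)), which we call the *source paper*, models this by making each service time a random function of the customer's wait. Its main theorem, Theorem 1, states that the expected cost is continuously differentiable in the appointment times. This result underlies its stochastic gradient method.

The theorem is stated under three assumptions: (1) the service functions are Lipschitz, (2) they are differentiable outside finite sets, and (3) the service times have densities. Read literally, these do not suffice. We therefore make explicit two conditions that the source argument needs in some form: integrability of the Lipschitz bound, and a conditional reading of the density assumption. We impose nothing else. In particular, customers may be dependent and the cost may be nonconvex.

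We address two questions:

- Can the theorem be proved without studying the gradient along sample paths?
- Which of its assumptions are needed?

Section 2 reviews earlier arguments. Section 3 presents the theorem and the idea of the proof. Section 4 treats the source paper's other structural result, the convex reduction of its integer program. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Literature Review

The closest work is Zhang and Xie (2015), which treats multiple operating rooms. The source paper proves that the sample path cost is Lipschitz, lists three kinds of nondifferentiability, and argues that each has probability zero. It then refers to Zhang and Xie (2015) for the theorem itself. This is the usual route of perturbation analysis (Glasserman (1991), Krivulin (1993)).

With an integrable Lipschitz constant, those steps give differentiability of the mean. They do not give continuity of the derivative, as the function $x^2\sin(1/x)$ shows. The usual completion computes the sample path gradient and proves it almost surely continuous. That step also uses continuity of the service functions' derivatives between their kinks.

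Several ideas used below are known. Writing a derivative in terms of a state distribution and a cost-to-go is familiar from policy gradients (Silver et al. (2014)) and Markov chain sensitivity analysis (Rhee and Glynn (2023)), where the transitions are assumed differentiable. Conditioning before differentiating is the basis of smoothed perturbation analysis (Gong and Ho (1987)); see Fu (2026) for the single-server queue. Harder and Peitz (2024) obtain differentiable value functions by adding Gaussian noise. Our last step, which pairs a weakly convergent factor with a strongly convergent one, is standard in analysis. Section 4 extends the reasoning behind the linear program of Denton and Gupta (2003).

Our proof keeps the elementary Lipschitz estimate of the sample path route. It differs from that route in two ways:

- It differentiates one Lipschitz function of one variable, whose derivative is never computed and whose kinks are never located.
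- It obtains continuity from the continuity of translation in $L^1$, so the second source assumption is not used.

## 3. Expected Cost under General Congestion Behavior

There are $n$ customers in a fixed order. Customer $i$ has a random nonincreasing *service function* $z_i:[0,\infty)\to[0,\infty)$ and nominal service time $\xi_i=z_i(0)$. A schedule is a vector $a\in\mathbb R_+^n$ with $a_1=0$. We write $a_{n+1}=d$ for the session length. The waiting times are

$$w_1=0,\qquad w_{i+1}=\big(a_i+w_i+z_i(w_i)-a_{i+1}\big)^+,$$

and $l=w_{n+1}$ is the overtime. With weights $\alpha_i,\beta_i\ge0$, the cost and its mean are

$$f(a)=\sum_{i=2}^n\Big[\alpha_iw_i+\beta_i\big(\xi_i-z_i(w_i)\big)\Big]+l,\qquad g(a)=\mathbb E f(a).\tag{1}$$

We take $g$ to be finite, as it is when the $\xi_i$ have finite means.

**ASSUMPTION A.** *Each $z_i$ is Lipschitz, and the least Lipschitz constants $L_i$ satisfy $\mathbb E\prod_{i=2}^n(1+L_i)<\infty$.*

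This is the first source assumption with integrability added. It holds whenever the constant $(L(\omega)+3)^{n-1}$ in the source paper's Lipschitz estimate is integrable. For independent customers it requires only $\mathbb EL_i<\infty$.

**ASSUMPTION B.** *For every schedule and every $i$, the service time $z_i(w_i)$ has a density conditionally on $(z_j)_{j\ne i}$.*

This is the third source assumption, read conditionally. The source proof passes from a density for $z_i(w_i)$ to one for $w_i+z_i(w_i)$, and it treats the kinks of $z_i$ as fixed relative to $w_i$. The conditional reading justifies both steps. The densities need not be bounded or continuous.

For independent customers, Assumption B holds if $z_i(w)$ has a density for each fixed $w$. Both assumptions hold if $z_i(w)=\xi_ir_i(w)$, where $r_i$ is deterministic, positive and Lipschitz, and $(\xi_1,\dots,\xi_n)$ has a joint density and finite moments of all orders. The piecewise linear and logit responses in the source paper's experiments have this product form.

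### 3.1. Cutting the Session at One Customer

We use the interarrival times $t_i=a_{i+1}-a_i$, $1\le i\le n$, as coordinates. Since $d$ affects no service time, we let it vary too. Then $t$ ranges over the convex set

$$D=\{t\in\mathbb R^n:\ t_1+\dots+t_j\ge0\ \text{ for all } j<n\}.$$

Define

$$T_i(x)=x^++z_i(x^+),\qquad h_i(x)=\alpha_ix^++\beta_i\big(\xi_i-z_i(x^+)\big),\qquad h_{n+1}(x)=x^+.$$

The model becomes

$$x_1=0,\qquad x_{i+1}=T_i(x_i)-t_i,\qquad f=\sum_{j=2}^{n+1}h_j(x_j),\tag{2}$$

with $w_i=x_i^+$. These formulas make sense for all $t\in\mathbb R^n$. We write $G(t)=\mathbb Ef$.

Let $F_i=(z_{i+1},\dots,z_n)$ collect the service functions after customer $i$. Let $V_i^t(x)$ be the remaining cost $\sum_{j>i}h_j(x_j)$ when (2) is restarted from $x_{i+1}=x$. The function $V_i^t$ depends only on $F_i$ and $t_{i+1},\dots,t_n$, and

$$f=\sum_{j=2}^{i}h_j(x_j)+V_i^t\big(T_i(x_i)-t_i\big).\tag{3}$$

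*The right side of (3) depends on $t_i$ only through the displayed subtraction.*

Each assumption supplies one fact about this decomposition. First, two runs of (2) satisfy $|\Delta x_{j+1}|\le(1+L_j)|\Delta x_j|+|\Delta t_j|$, and $h_j$ has Lipschitz constant at most $\alpha_j+\beta_jL_j$ for $j\le n$. Therefore

$$|V_i^s(y)-V_i^t(x)|\le K_i\big(|y-x|+\|s-t\|_1\big),\qquad K_i=\Big(1+\sum_{j=2}^n(\alpha_j+\beta_j)\Big)\prod_{j=i+1}^n(1+L_j).\tag{4}$$

By Assumption A, $\mathbb EK_i<\infty$. Taking $i=1$ shows that $G$ is finite and continuous on $\mathbb R^n$.

Second, fixing $(z_j)_{j\neq i}$ fixes $w_i$. By Assumption B, for $t\in D$ the variable $x_{i+1}=w_i+z_i(w_i)-t_i$ then has a density. Averaging over the earlier customers gives a conditional density $p_i^t$ of $x_{i+1}$ given $F_i$.

### 3.2. Continuous Differentiability

One lemma is needed. All proofs are in the Appendix.

**LEMMA 1.** *Under Assumptions A and B, $\mathbb E\|p_i^s-p_i^t\|_{L^1}\to0$ as $s\to t$ in $D$.*

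**THEOREM 1.** *Under Assumptions A and B, $g$ is continuously differentiable on the set of schedules, up to its boundary. Moreover, for $t\in D$,*

$$\frac{\partial G}{\partial t_i}(t)=-\,\mathbb E\int_{\mathbb R}(V_i^t)'(x)\,p_i^t(x)\,dx.\tag{5}$$

Formula (5) explains the continuity. The second factor is continuous in $L^1$ by Lemma 1. The first is bounded by $K_i$, and its integral over any interval is continuous in $t$, because that integral is a difference of two values of $V_i^t$.

The source paper's gradient estimator (its Lemmas 2 and 3 and Theorem 2) is not needed for the proof, but follows from it.

**COROLLARY 1.** *Under Assumptions A and B, at each schedule $f$ is almost surely differentiable and $\nabla g=\mathbb E\nabla f$. For $2\le i\le n$ we have $\partial f/\partial a_i=\lambda_{i+1}-\lambda_i$, where $\lambda_{n+1}=\mathbf 1\{l>0\}$ and*

$$\lambda_i=\begin{cases}\alpha_i-\beta_iz_i'(w_i)+\big(1+z_i'(w_i)\big)\lambda_{i+1},& w_i>0,\\[2pt] 0,& w_i=0.\end{cases}$$

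## 4. Convex Reduction for Piecewise Linear Congestion Behavior

This section does not use Assumptions A and B. Let

$$z_i(w)=\max\{\xi_i-\gamma_iw,\ (1-\theta_i)\xi_i\},\qquad \gamma_i\ge0,\quad 0\le\theta_i\le1,$$

and let $\beta=0$. For a given schedule and scenario, the source paper's integer program minimizes $\sum_{i=2}^n\alpha_iW_i+O$ over nonnegative variables $W_i,S_i,Z_i,\delta_i,O$. These represent waiting, idling, service, speedup and overtime, with $W_1=0$ and $Z_1=\xi_1$. For $2\le i\le n$, the continuous constraints are

$$\begin{gathered}W_i-S_i=W_{i-1}+Z_{i-1}-t_{i-1},\qquad O\ge W_n+Z_n-t_n,\\ \delta_i+Z_i=\xi_i,\qquad Z_i\ge\xi_i-\gamma_iW_i,\qquad Z_i\ge(1-\theta_i)\xi_i.\end{gathered}\tag{6}$$

The remaining constraints involve binary variables $u_i,v_i$ and constants $\bar w_i,\bar s$:

$$\begin{gathered}Z_i+\gamma_iW_i\le\xi_i+\gamma_i\bar w_iu_i,\qquad Z_i\le\xi_i-\theta_i\xi_iu_i,\\ \theta_i\xi_iu_i\le\gamma_iW_i\le\theta_i\xi_i(1-u_i)+\gamma_i\bar w_iu_i,\\ W_i\le\bar w_iv_i,\qquad S_i\le\bar s(1-v_i).\end{gathered}\tag{7}$$

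The source paper's Theorem 4 removes (7) by a monotonicity theorem and two exchange arguments. A single comparison suffices.

**THEOREM 2.** *In this model, suppose that each $w+z_i(w)$ is nondecreasing, that is, $z_i'\ge-1$. Then the minimum subject to (6) is $f(a)$. Adding (7) leaves the minimum unchanged whenever $\bar w_i$ and $\bar s$ bound the actual waiting and idle times. Thus, with valid bounds, the stochastic integer program reduces to a stochastic linear program.*

## 5. Special Cases Showing the Role of the Assumptions

Both examples satisfy the three source assumptions as printed. Their service functions are piecewise linear, and their service times have finite means and densities bounded by 1.

### 5.1. Two Customers: Conditioning Cannot Be Dropped

Let $\xi_1$ and $\xi_2$ be independent and uniform on $[1,2]$ and $[2,3]$. Set

$$z_1\equiv\xi_1,\qquad z_2(w)=\xi_2-\min\{w,\ \xi_1-1\},$$

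with $\alpha_2=0$, $\beta_2=1$ and $d=10$. For $0\le a_2\le2$ there is no overtime, so

$$g(a)=\mathbb E\big(\xi_1-\max\{a_2,1\}\big)^+=\tfrac12\big(2-\max\{a_2,1\}\big)^2.$$

The one-sided derivatives at $a_2=1$ are $0$ and $-1$. Assumption A holds. Assumption B fails because $z_2$ reveals $\xi_1$.

### 5.2. Three Customers: Integrability Cannot Be Dropped

Let $N$ be a random positive integer with $\mathbb EN<\infty$ and $\mathbb EN^2=\infty$. Given $N$, let $X$ be uniform on $J=\bigcup_{j=1}^N[j,\,j+1/N]$, and let $r(w)$ be $N$ times the length of $J\cap[0,w]$. Let $U_2,U_3$ be uniform on $[0,1]$, independent of each other and of $(N,X)$. Set

$$z_1\equiv1+X,\qquad z_2(w)=N+2+U_2-r(w),\qquad z_3(w)=3N+U_3-N\min\{(w-N)^+,3\}.$$

Assumption B holds. Assumption A fails because $L_2=L_3=N$.

Take $\beta_3=2$, $\alpha_2=\alpha_3=\beta_2=0$, and $a=(0,1+\varepsilon,3)$ with $0\le\varepsilon\le1$. Both $X-r(X)$ and $\rho_\varepsilon=r(X)-r(X-\varepsilon)$ lie in $[0,1]$, so

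$$w_3=N+U_2+\big(X-r(X)\big)+\rho_\varepsilon\in[N,N+3].$$

Relative to $\varepsilon=0$, the third customer's speedup rises by $N\rho_\varepsilon$, and the overtime falls by at most that amount. Hence $f$ rises by at least $N\rho_\varepsilon$. Since $\rho_\varepsilon/\varepsilon\to N$ almost surely as $\varepsilon\downarrow0$, Fatou's lemma shows that the right derivative of $g$ in $a_2$ is infinite at $(0,1,3)$.

## 6. Conclusion

The two questions of the introduction have the following answers:

- Under Assumptions A and B, continuous differentiability follows from cutting the session at one customer. Each partial derivative pairs the slope of the remaining cost with a density, and no sample path gradient is required.
- Piecewise differentiability is unnecessary. The integrability and conditioning that the original statement omits cannot simply be dropped, although we do not claim that our versions are the weakest possible.

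## References

Anonymous. n.d. Appointment scheduling and the effects of customer congestion on service. Blinded manuscript submitted to *Management Science*. (All numbering and comments above refer to this version.)

Denton, B., D. Gupta. 2003. A sequential bounding approach for optimal appointment scheduling. *IIE Transactions* **35**(11) 1003–1016.

Fu, M. C. 2026. Augmenting automatic differentiation for a single-server queue via the Leibniz integral rule. arXiv:2604.02900.

Glasserman, P. 1991. *Gradient Estimation via Perturbation Analysis*. Kluwer.

Gong, W. B., Y. C. Ho. 1987. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Transactions on Automatic Control* **32**(10).

Harder, H., S. Peitz. 2024. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.

Krivulin, N. 1993. Unbiased estimates for gradients of stochastic network performance measures. *Acta Applicandae Mathematicae* **33** 21–43.

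Rhee, C.-H., P. W. Glynn. 2023. Lyapunov conditions for differentiability of Markov chain expectations. *Mathematics of Operations Research*. doi:10.1287/moor.2022.1328.

Silver, D., G. Lever, N. Heess, T. Degris, D. Wierstra, M. Riedmiller. 2014. Deterministic policy gradient algorithms. *Proceedings of the 31st International Conference on Machine Learning*.

Zhang, Z., X. Xie. 2015. Simulation-based optimization for surgery appointment scheduling of multiple operating rooms. *IIE Transactions* **47**(9) 998–1012.

## Appendix

Besides dominated convergence, we use two textbook facts. A Lipschitz function on $\mathbb R$ is differentiable almost everywhere and is the integral of its derivative. Step functions are dense in $L^1(\mathbb R)$, and consequently $\|p(\cdot+\varepsilon)-p\|_{L^1}\to0$ as $\varepsilon\to0$ for every $p\in L^1(\mathbb R)$.

### Proof of Lemma 1

Let $\Delta_i$ be the total variation norm of the difference between the laws of $(x_{i+1},F_i)$ under $s$ and under $t$. Then $\Delta_0=0$, and $\Delta_i=\mathbb E\|p_i^s-p_i^t\|_{L^1}$ for $i\ge1$.

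Apply the map $(x_i,F_{i-1})\mapsto(T_i(x_i)-s_i,F_i)$ to both laws at stage $i-1$. The images have conditional densities $p_i^s$ and $p_i^t(\cdot+s_i-t_i)$. A common map cannot increase total variation, so

$$\Delta_i\le\Delta_{i-1}+\mathbb E\big\|p_i^t(\cdot+s_i-t_i)-p_i^t\big\|_{L^1}.$$

The last norm is at most 2 and tends to 0 as $s\to t$. Dominated convergence and induction give $\Delta_i\to0$. □

### Proof of Theorem 1

Fix $i$ and $t\in D$, and drop the subscript from $V_i$, $p_i$ and $K_i$. By (3) and conditioning on $F_i$,

$$\frac{G(t+\varepsilon e_i)-G(t)}{\varepsilon}=\mathbb E\int\frac{V^t(x-\varepsilon)-V^t(x)}{\varepsilon}\,p^t(x)\,dx,$$

where $e_i$ is the $i$th unit vector. The inner quotient is bounded by $K$ in absolute value and tends to $-(V^t)'(x)$ for almost every $x$. Dominated convergence gives (5).

Now let $s\to t$ in $D$. By (5),

$$\Big|\frac{\partial G}{\partial t_i}(s)-\frac{\partial G}{\partial t_i}(t)\Big|\le\mathbb E\big[K\|p^s-p^t\|_{L^1}\big]+\mathbb E\Big|\int(V^s-V^t)'\,p^t\,dx\Big|.$$

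Both random variables on the right are at most $2K$, so it suffices that they tend to 0 in probability. The first does by Lemma 1.

For the second, fix a scenario and a step function $q\in L^1$. Then $\int(V^s-V^t)'q\,dx$ is a fixed finite linear combination of values of $V^s-V^t$, so it tends to 0 by (4). Replacing $q$ by $p^t$ changes the integral by at most $2K\|p^t-q\|_{L^1}$, which can be made arbitrarily small. Thus the partial derivatives are continuous on $D$.

It follows that $G(s)-G(t)=\int_0^1\nabla G(t+u(s-t))\cdot(s-t)\,du$ for interior points $s,t$, and by continuity for all $s,t\in D$. So $G$ is continuously differentiable up to the boundary of $D$. The same holds for $g$, because $t$ is an affine function of $a$. □

### Proof of Corollary 1

For $2\le i\le n+1$, the variable $x_i$ has a density given $F_{i-1}$, so $x_i\ne0$ almost surely. For $i\le n$, this conditioning also fixes the Lipschitz functions $T_i$ and $h_i$, so they are almost surely differentiable at $x_i$. By the chain rule, $f$ is almost surely differentiable.

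Differentiating $V_n^t(x)=x^+$ and $V_{i-1}^t(x)=h_i(x)+V_i^t(T_i(x)-t_i)$ gives $(V_{i-1}^t)'(x_i)=\lambda_i$. Hence $\partial f/\partial t_i=-\lambda_{i+1}$ by (3), and $\partial G/\partial t_i=-\mathbb E\lambda_{i+1}$ by (5). The result follows from $\partial/\partial a_i=\partial/\partial t_{i-1}-\partial/\partial t_i$. □

### Proof of Theorem 2

Every solution of (6) has $Z_i\ge z_i(W_i)$. Put $W_{n+1}=O$. If $W_i\ge w_i$, then nonnegativity and monotonicity give

$$W_{i+1}\ge\big(W_i+z_i(W_i)-t_i\big)^+\ge\big(w_i+z_i(w_i)-t_i\big)^+=w_{i+1}.$$

Since $W_1=w_1=0$, every solution of (6) costs at least $f(a)$.

The actual trajectory has $W_i=w_i$, $S_i=(-x_i)^+$, $Z_i=z_i(w_i)$, $\delta_i=\xi_i-Z_i$ and $O=l$. It satisfies (6) and costs exactly $f(a)$. When the bounds are valid, it also satisfies (7) with $u_i=\mathbf 1\{\gamma_iw_i>\theta_i\xi_i\}$ and $v_i=\mathbf 1\{w_i>0\}$. Both minima therefore equal $f(a)$. Finally, the objective and (6) are jointly linear in the schedule and the continuous variables. □
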